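# Differentially Private Modal Learning in Nonparametric Graphical Models: The Cost of Many Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the cost of privately releasing all modes of a high-dimensional nonparametric graphical model. The density lives on $[0,1]^d$, and its logarithm is a sum of $\beta$-Hölder potentials, $\beta>2$, on known cliques of a bounded-degree graph. The largest clique has size $s$. The modes are uniformly nondegenerate, and there may be exponentially many. Consider $(\varepsilon,\delta)$-differential privacy with $\delta\le 1/n\le\varepsilon<1$. At every density that meets our conditions with some slack, the local minimax risk in squared sup-norm Hausdorff distance is $h^{2(\beta-1)}$, where $h\le 1$ is determined by
$$h^{2\beta}\asymp\frac1{nh^s}+\frac{h^{-2s}+\sum_S N_S(h)\,h^{-|S|}}{n^2\varepsilon^2}.$$
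Here $N_S(h)$ counts the cells of side $h$ met by the projection of the mode set onto the clique $S$. One estimator, DP-ZOOM, attains this rate without knowing these counts. The ambient dimension leaves the exponents, and the geometry of the mode set enters them. For an autoregression with bimodal innovations, the private exponent depends on the fractal dimension of the projected modes, while the nonprivate exponent does not. The results are statistical, and we make no claim about running time.

## 1 Introduction

The modes of a density describe the distinct typical configurations in a population. Bhattacharjee and Auddy (2026) studied how accurately they can be released under differential privacy. For a density that is $\beta$-smooth near its modes, in fixed dimension $d$, they obtained the squared error
$$n^{-\frac{2(\beta-1)}{2\beta+d}}+(n\varepsilon)^{-\frac{2(\beta-1)}{\beta+d}}\tag{1}$$
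up to logarithms. They identify multiplicity of modes as a main difficulty, and they ask how private methods can exploit dependence patterns of the score function.

These two issues are connected. The number of modes is absent from (1) for a simple reason: in fixed dimension a record is close to at most one mode, so all modes can share one privacy budget. This argument fails in a high-dimensional graphical model. A record may agree with one mode on some coordinates and with another mode elsewhere, and the number of modes may be exponential in $d$.

In this paper we find the cost of privacy in that setting. We assume that $\log p$ is a sum of $\beta$-Hölder potentials, $\beta>2$, on known cliques of a bounded-degree graph, with largest clique size $s$. The modes are uniformly nondegenerate, and $\delta\le1/n\le\varepsilon<1$. We assume no weak dependence or decay of correlations. Our procedure has three ingredients.

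1. **Zooming.** It refines the estimate through a decreasing sequence of bandwidths $h$, measuring at resolution $h$ only near the current mode estimates.
2. **Clipping at the typical norm.** A typical record falls in a small fraction of the measured cells. The noise is calibrated to that fraction.
3. **Two resolutions.** The potentials must also be known away from the modes, in order to separate overlapping cliques. Resolution $\sqrt h$ is enough for this, and it does not increase the order of the privacy cost.

Theorems 4.3 and 4.4 give the local minimax risk displayed in the abstract, within a factor $\log^5(nd/\delta)$. The constants do not depend on $d$ or on the number of modes.

Two consequences show what multiplicity costs. First, let $s\ge2$ and let the class constants be as in Corollary 5.1. In the worst case over graphs and over densities with at most $M$ modes, the risk is, up to logarithms and truncation at one,
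$$n^{-\frac{2(\beta-1)}{2\beta+s}}+(n\varepsilon)^{-\frac{2(\beta-1)}{\beta+s}}+\min\left\{\Big(\frac{dM}{n^2\varepsilon^2}\Big)^{\frac{2(\beta-1)}{2\beta+s}},\Big(\frac{d}{n^2\varepsilon^2}\Big)^{\frac{\beta-1}{\beta+s}}\right\}.\tag{2}$$
Dimension and multiplicity are both free while $dM\le(n\varepsilon)^{s/(\beta+s)}$. Once the last term dominates, $M$ modes cost as much as multiplying the dimension by $M$. This continues until the cost reaches that of releasing the entire score function.

Second, the number of modes does not determine the rate at a given density. Take $d=n$, $\varepsilon=1/2$ and $\delta=1/n$. For each $D\in(0,1]$ we exhibit a Markov chain with $2^d$ modes whose local private risk is
$$n^{-\frac{2(\beta-1)}{2\beta+2+D}}$$
up to logarithms. Here $D$ is the fractal dimension of the set of values that the modes take in one coordinate. Without privacy, all these chains have the rate obtained by setting $D=0$.

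**Related work.** The nonprivate term of (1) goes back to Tsybakov (1990). Private mode estimation was considered by Pacchiano et al. (2021), and the closest earlier work is Bhattacharjee and Auddy (2026). Their smoothness assumption is local, whereas ours is global. For fixed $d=s$ our rate reduces to (1). Gao et al. (2026) give nearly minimax private score estimators, with the ambient dimension in the exponent.

Without privacy, Kwon et al. (2026) attain the clique-size rate in total variation for fixed $d$, and Gottwald et al. (2025) exploit locality in score estimation. Zhang et al. (2020) study private learning of Markov random fields on finite alphabets. They show that parameter learning costs a factor $\sqrt d$, while structure learning under approximate privacy costs only $\log d$. We know of no earlier private rate that depends on the geometry of a set of modes.

Several of our tools are borrowed.

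- Reweighting by the inverse local energy is the interaction screening idea of Vuffray et al. (2016).
- Clipping sparse indicator vectors at their typical norm appears in Kamath et al. (2019).
- The pair of resolutions $(h,\sqrt h)$ is familiar from two-grid methods (Xu, 1994).
- Our lower bound modifies the score attack (Cai et al., 2023; see also Bun et al., 2014, and Kamath et al., 2022). We replace its largest Fisher eigenvalue by a determinant, in the spirit of Efroimovich (1979). This is what allows long-range dependence.
- Cantor sets of stationary configurations are classical in Frenkel–Kontorova models (Aubry and Abramovici, 1990).

**Organization.** Section 2 sets up the model, and Section 3 describes the algorithm. Section 4 states the upper and lower bounds. Section 5 derives their consequences, including results for the score function and for unknown graphs. Section 6 discusses limitations. All proofs are in Appendix A.

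## 2 Background

### 2.1 Graphical Models

A *structure* $\mathcal S$ is a family of nonempty subsets of $[d]$ that contains every singleton and every nonempty subset of each of its members. We call its members *cliques*. Put $s=\max_{S\in\mathcal S}|S|$ and $B_i=\bigcup_{S\ni i}S$. We observe independent records $X^1,\dots,X^n$ from a density
$$p(x)\propto e^{\ell(x)},\qquad \ell(x)=\sum_{S\in\mathcal S}\psi_S(x_S),\qquad x\in[0,1]^d.$$
The marginal density of the coordinates in $A\subset[d]$ is $p_A$. Distances between points are in the sup norm.

Let $\underline\beta$ be the largest integer smaller than $\beta$. For $0<\lambda\le1$ set
$$\|f\|_{\beta,\lambda}=\max_{|\gamma|\le\underline\beta}\lambda^{|\gamma|}\|\partial^\gamma f\|_\infty+\lambda^\beta\max_{|\gamma|=\underline\beta}\sup_{x\ne y}\frac{|\partial^\gamma f(x)-\partial^\gamma f(y)|}{\|x-y\|_\infty^{\beta-\underline\beta}}.$$
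The usual Hölder norm is $\|f\|_\beta=\|f\|_{\beta,1}$.

Let $E_j$ integrate $x_j$ over $[0,1]$, and define
$$\Pi_S=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_j,\qquad \Psi_S(L)=\{\psi:\ \Pi_S\psi=\psi,\ \|\psi\|_\beta\le L\}.$$
A function $f$ of $x_S$ equals $\sum_{\emptyset\ne A\subset S}\Pi_Af$ plus a constant, so the centering of potentials is only a normalization. For centered potentials, $\Pi_S\psi_{S'}=0$ whenever $S'\ne S$.

### 2.2 Modes and Their Projections

**Definition 1 (Stable modes).** For $a>0$, let $\mathcal M_a(\ell)$ be the set of $\mu\in[a,1-a]^d$ such that
$$\nabla\ell(\mu)=0,\qquad\nabla^2\ell(\mu)\prec0,\qquad\|\nabla^2\ell(\mu)v\|_\infty\ge a\|v\|_\infty\ \text{ for all }v.$$

The loss is the squared Hausdorff distance $d_H^2$ between mode sets. We set $d_H=1$ if the estimate is empty.

For dyadic $h$, an *$h$-cell* is a cube of the regular partition with side $h$. Let $\mathcal H=\{1,4^{-1},4^{-2},\dots\}$.

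**Definition 2 (Critical bandwidth).** For nonempty $W\subset[0,1]^d$, let $N_S(W,h)$ be the number of $h$-cells of $[0,1]^S$ that meet $W_S=\{x_S:x\in W\}$. Put
$$\Gamma(W,h)=\sum_{S\in\mathcal S}N_S(W,h)h^{-|S|},\qquad V(W,h)=\frac1{nh^s}+\frac{h^{-2s}+\Gamma(W,h)}{n^2\varepsilon^2}.$$
Let $h_*(W)$ be the smallest $h\in\mathcal H$ with $V(W,h)\le h^{2\beta}$, or $1$ if there is none.

The function $V(W,h)$ increases as $h$ decreases, and $h_*(W)\ge n^{-1/(2\beta+s)}$.

### 2.3 Differential Privacy

A mechanism $T$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr(T(\mathcal X)\in E)\le e^\varepsilon\Pr(T(\mathcal X')\in E)+\delta$$
for all events $E$ and all datasets $\mathcal X,\mathcal X'$ that differ in one record. For $\varepsilon<1$, a statistic with Euclidean sensitivity $b$ becomes $(\varepsilon,\delta)$-DP after adding independent Gaussian noise with standard deviation $b\sqrt{2\log(2/\delta)}/\varepsilon$ to each coordinate (Dwork and Roth, 2014, Theorem 3.22).

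Throughout,
$$n\ge3,\qquad0<\delta\le1/n\le\varepsilon<1,\qquad\Lambda=\log(nd/\delta).$$

## 3 Differentially Private Zooming Algorithm

The algorithm knows $\mathcal S$ and the class constants $(\beta,L,\alpha,\Delta)$ of Section 4. Its tuning constants $L_1,L_2,\lambda,G,h_0,\xi,K$ depend only on the class constants and are fixed in Appendix A.

Split the data into $\lceil\log n\rceil$ batches of size $m=\lfloor n/\lceil\log n\rceil\rfloor$. The operation $\mathrm{Release}(v,R)$ projects $v(X)$ onto the Euclidean ball of radius $R$ for each record in the next unused batch. It then averages these vectors and adds $\mathcal N(0,\sigma^2I)$ noise, where
$$\sigma=\frac{2R}{m\varepsilon}\sqrt{2\log(2/\delta)}.$$
Released numbers are rounded to multiples of $n^{-2}$. This affects none of our bounds and makes all later choices measurable. If a required choice is impossible, the algorithm stops with its current estimate.

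**Initialization.** Let $v(X)$ list the numbers $\mathbf 1\{X_{B_i}\in Q\}/|Q|$, over all $i$ and all $\xi$-cells $Q$ of $[0,1]^{B_i}$. Call $\mathrm{Release}(v,\sqrt d\,\xi^{-\Delta})$. For each $i$, choose $u_i$ with $\|u_i\|_\beta\le L_1$ such that the cell averages of $e^{u_i}$ are within $\xi$ of the released numbers.

Set $\tilde a_i=E_iu_i$. Let $\tilde\psi_S$ be a sup-norm nearest point of $\Psi_S(L)$ to $\Pi_Su_{\min S}$. The functions $\tilde a_i$ are never updated. We always write $\tilde\ell=\sum_S\tilde\psi_S$.

**Two-scale statistics.** Fix $h\in\mathcal H$ and a set $W$. For a clique $S$, consider all boxes $Q=Q'\times Q''$ formed as follows:

- $A$ is any subset of $S$, possibly empty;
- $Q'$ is an $h$-cell of $[0,1]^A$ that meets $W_A$;
- $Q''$ is any $\sqrt h$-cell of $[0,1]^{S\setminus A}$.

The *test functions* of $S$ are $\phi=\pi\mathbf 1_Q/|Q|$. Here $\pi$ is a monomial of degree at most $\underline\beta$ in each coordinate of $Q$, with the coordinates rescaled to $[0,1]$. Define the weights
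$$\omega_i=\exp\Big(-\tilde a_i-\sum_{S\ni i}\tilde\psi_S\Big).$$
Let $v(X)$ list the numbers $\omega_{\min S}(X)\phi(X_S)$, over all $S$ and all test functions of $S$. Call $\mathrm{Release}(v,R)$ with
$$R^2=K\Lambda\{\Gamma(W,h)+h^{-2s}\}.$$

**Update.** For a function $f$ of the variables in a set $B$, define the seminorm
$$[f]_W=\sup_{x\in W}\ \max_{A\subset B}\ \sup_{\|\varphi\|_{\beta,\lambda}\le1}\Big|\int\varphi(u)f(x_A,u)\,du\Big|,\qquad u\in[0,1]^{B\setminus A}.$$
For $A=B$ the inner supremum means $|f(x_B)|$. Thus $[f]_W$ measures $f$ pointwise on $W$, and in a weak sense on the slices through $W$.

For each $S$, choose $\hat f_S$ with $\|\hat f_S\|_\beta\le L_2$ such that every $\int\phi\hat f_S$ is within $h^\beta$ of the corresponding released number. Put $F_S=\tilde\psi_S+\Pi_S\hat f_S$. Replace $\tilde\psi_S$ by any $\psi\in\Psi_S(L)$ with
$$\|\psi-F_S\|_\infty\le\tfrac12Gh^{\beta/2},\qquad[\psi-F_S]_W\le\tfrac12G^3h^\beta.\tag{3}$$

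**Algorithm 1: DP-ZOOM**

1. Set $\tilde\ell=0$. If $K^2\Lambda^5\{1/n+d/(n\varepsilon)^2\}>1$, go to step 4.
2. Run the initialization.
3. For $h=h_0/4,\ h_0/16,\dots$:
   - Let $W$ be the set of points of the cube within distance $2h$ of $\mathcal M_{\alpha/2}(\tilde\ell)$.
   - If $W=\emptyset$ or $K^2\Lambda^5V(W,h)>h^{2\beta}$, go to step 4.
   - Release the two-scale statistics and update the potentials.
4. Return $\tilde\ell$ and $\widehat{\mathcal M}=\mathcal M_{\alpha/2}(\tilde\ell)$.

A round runs only if $h^{2\beta+s}\ge1/n$, so there are enough batches. The output $\tilde\ell$ is itself a graphical model. Any number of gradient ascents can be run on it at no further privacy cost.

### 3.1 Example: A Bimodal Autoregression

Fix $0<\rho\le1/2$. Put $\tau=(1-\rho)/2$, $w_\tau(y)=-y^2(y-\tau)^2$, $x_0=1/4$, and
$$\ell(x)=\sum_{i=1}^dw_\tau\big(x_i-\tfrac14-\rho(x_{i-1}-\tfrac14)\big).\tag{4}$$
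This is a first-order autoregression with bimodal innovations, conditioned to stay in the cube. Its cliques are the singletons and the adjacent pairs. Its $2^d$ modes are
$$\mu_i=\tfrac14+\tau\sum_{j=0}^{i-1}\rho^je_{i-j},\qquad e\in\{0,1\}^d.$$
For large $i$, the possible values of $\mu_i$ approximate a self-similar set of dimension $D=\log2/\log(1/\rho)$. The algorithm therefore measures about $h^{-D}$ of the $h^{-2}$ fine cells of each pair.

## 4 Privacy Guarantees and Estimation Error Bounds

Fix $\beta>2$, $L>0$, $0<\alpha\le1/4$ and an integer $\Delta$.

**Assumption 1 (Model).** $|B_i|\le\Delta$ for all $i$, and $\psi_S\in\Psi_S(L)$ for all $S\in\mathcal S$.

**Assumption 2 (Nondegenerate modes).** $\mathcal M_{\alpha/4}(\ell)=\mathcal M_\alpha(\ell)\ne\emptyset$.

Let $\mathcal P$ be the class of densities with structure $\mathcal S$ that satisfy both assumptions. The target is $\mathcal M(p)=\mathcal M_\alpha(\ell)$, and we write $h_p=h_*(\mathcal M(p))$. Constants $c,C>0$ depend only on $(\beta,L,\alpha,\Delta)$.

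**Remark 4.1 (Curvature).** Assumption 2 holds if $\ell$ has a local maximum and all its local maxima are $\alpha$-stable. It also permits very weak maxima, which are then ignored. On chains, lattices and other graphs of polynomial growth, the sup-norm condition in Definition 1 follows, with a smaller constant, from $\nabla^2\ell(\mu)\preceq-aI$. To see this, expand the inverse Hessian in a Neumann series. The $k$th term has exponentially small spectral norm and polynomially many nonzero entries per row (cf. Demko et al., 1984).

### 4.1 Privacy

**Theorem 4.1 (Privacy of DP-ZOOM).** Algorithm 1 is $(\varepsilon,\delta)$-DP, with no assumption on the data.

### 4.2 Error Bounds for Mode Estimation

Write $g_S=\psi_S-\tilde\psi_S$ and $a_i=E_i\log p_{B_i}$. Let $\mathcal M^h$ be the set of points of the cube within distance $h$ of $\mathcal M(p)$. The analysis maintains the invariant
$$\mathcal I(h):\qquad\max_S\|g_S\|_\infty\le Gh^{\beta/2},\qquad\max_S\,[g_S]_{\mathcal M^h}\le G^3h^\beta.$$

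**Proposition 4.2 (One round).** Let $p\in\mathcal P$ and $h\le h_0/4$. Suppose that $\max_i\|\tilde a_i-a_i\|_\infty\le\lambda$, that $\mathcal I(4h)$ holds, and that the round at scale $h$ is run. Then, with conditional probability at least $1-Cn^{-3}$, all choices in that round are possible and $\mathcal I(h)$ holds afterwards.

**Theorem 4.3 (Recovery of all modes).** For every $p\in\mathcal P$, the output of Algorithm 1 satisfies
$$\mathbb E_p\,d_H^2\big(\widehat{\mathcal M},\mathcal M(p)\big)\le C\Lambda^5h_p^{2(\beta-1)}.$$
If $\Lambda^5h_p^{2\beta}\le c$, then with probability at least $1-Cn^{-2}$ there is a bijection from $\mathcal M(p)$ onto $\widehat{\mathcal M}$ that moves no point by more than $C\Lambda^{5/2}h_p^{\beta-1}$.

### 4.3 Minimax Lower Bound

Call $p_0\in\mathcal P$ *interior* if its potentials $\psi_S^0$ lie in $\Psi_S(L/2)$ and $\mathcal M_{\alpha/8}(\ell_0)=\mathcal M_{2\alpha}(\ell_0)$. Let $\mathcal N(p_0)$ consist of the $p\in\mathcal P$ such that

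- $\max_S\|\psi_S-\psi_S^0\|_\infty\le h_{p_0}^\beta$, and
- some bijection from $\mathcal M(p_0)$ onto $\mathcal M(p)$ moves no point by more than $h_{p_0}$.

**Theorem 4.4 (Local minimax risk).** For every interior $p_0$,
$$c\,h_{p_0}^{2(\beta-1)}\le\inf_{\widehat{\mathcal M}}\ \sup_{p\in\mathcal N(p_0)}\mathbb E_p\,d_H^2\big(\widehat{\mathcal M},\mathcal M(p)\big)\le C\Lambda^5h_{p_0}^{2(\beta-1)}.$$
The infimum is over all $(\varepsilon,\delta)$-DP estimators taking values in closed subsets of the cube. The upper bound is attained by Algorithm 1, which does not depend on $p_0$.

The term $\Gamma$ in the lower bound comes from the following lemma. It needs only a trace bound on the Fisher information. This matters because long-range dependence can make the top eigenvalue much larger than the average one.

**Lemma 1 (Determinant score attack).** Let $p_\theta\propto p_0e^{\theta^\top b}$ for $\theta\in[-1,1]^N$. Suppose that $\sup_x\|b(x)\|_2^2\le NB^2$, and that $\mathbb E_\theta\|b(X)\|_2^2\le N\kappa$ for all $\theta$. If an $(\varepsilon,\delta)$-DP estimator $\hat\theta\in[-1,1]^N$ satisfies $\|\mathbb E_\theta\hat\theta-\theta\|_\infty\le1/2$ for all $\theta$, then
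$$n\varepsilon\sqrt{\kappa/N}+n\delta B\ge1/12.$$

**Remark 4.2 (No privacy).** Omit clipping and noise, and drop the terms containing $\varepsilon$ from the stopping rules. The same proofs then give the rate $n^{-2(\beta-1)/(2\beta+s)}$, up to powers of $\log(nd)$, at every interior density. Only the Hellinger part of the lower bound is needed. Thus the geometry of the modes affects the exponent only under privacy.

## 5 Applications

### 5.1 The Number of Modes

Let $\mathcal R(M)$ be the private minimax risk over $\{p\in\mathcal P:|\mathcal M(p)|\le M\}$, maximized over structures with largest clique size $s$ and $\max_i|B_i|\le\Delta$. Let $\bar R$ be the minimum of $1$ and (2).

**Corollary 5.1.** Suppose $d\ge s\ge2$, $\Delta\ge s+3$, $\alpha\le2^{-8}$ and $L\ge L_0(\beta,s)$. For every $M\ge1$,
$$c\,\bar R/\log n\le\mathcal R(M)\le C\Lambda^5\bar R.$$

### 5.2 Fractal Sets of Modes

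**Corollary 5.2.** Suppose $d\ge20\log n$, $\Delta\ge3$, $\alpha\le2^{-8}$ and $L\ge L_0(\beta,2)$. The density $p_0$ defined by (4) is interior. With $D=\log2/\log(1/\rho)$,
$$h_{p_0}^{2(\beta-1)}\asymp\min\left\{1,\ n^{-\frac{\beta-1}{\beta+1}}+(n\varepsilon)^{-\frac{2(\beta-1)}{\beta+2}}+\Big(\frac d{n^2\varepsilon^2}\Big)^{\frac{2(\beta-1)}{2\beta+2+D}}\right\}.$$

These densities share their graph and their number of modes. They also obey common bounds on smoothness, curvature and separation. Nevertheless they realize a continuum of private exponents.

### 5.3 The Score Function

**Corollary 5.3.** Suppose $\mathcal P$ contains an interior density, and let $\bar h=h_*([0,1]^d)$. Consider estimating $\nabla\log p$ with squared error in the supremum norm over points and coordinates. The private minimax risk over $\mathcal P$ lies between $c\bar h^{2(\beta-1)}$ and $C\Lambda^5\bar h^{2(\beta-1)}$.

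If the number of cliques of size $s$ is of order $d$, then
$$\bar h^{2(\beta-1)}\asymp\min\Big\{1,\ n^{-\frac{2(\beta-1)}{2\beta+s}}+\big(d/(n\varepsilon)^2\big)^{\frac{\beta-1}{\beta+s}}\Big\}.$$
For the chain this corresponds to $D=2$. Releasing all $2^d$ modes of (4) can therefore be polynomially cheaper than releasing its score function.

### 5.4 Unknown Structure

**Proposition 5.4.** Fix $\zeta>0$. There is an $(\varepsilon,\delta)$-DP estimator that does not use $\mathcal S$ and has the following property. For every structure, and every $p\in\mathcal P$ with $\|\psi_S\|_\infty\ge\zeta$ on all maximal cliques of size at least two, its risk is at most $C_\zeta\Lambda^5h_p^{2(\beta-1)}$.

The proof learns the structure by propose-test-release (Dwork and Lei, 2009), as Zhang et al. (2020) do for finite alphabets.

## 6 Discussion

In a smooth bounded-degree graphical model, the private cost of many modes is determined by how many local patterns they display at the statistical resolution. This explains why multiplicity is free in fixed dimension, where $\Gamma\lesssim h^{-2s}$, and why it can be expensive in high dimension.

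Several questions remain. Our upper and lower bounds differ by logarithmic factors. We assume global smoothness and a known $\beta$. Adaptation to the graph is proved only under a lower bound on interaction strength. Listing the cells that meet $W_S$ is a global constraint satisfaction problem, and we have not bounded its running time. The rate under pure differential privacy is also not determined here.

## A Proofs

### A.1 Privacy result

**Proof of Theorem 4.1.** Two neighboring datasets differ in at most one batch. The transcript before that batch has the same law under both datasets. Given this transcript, $v$ and $R$ are fixed, and the clipped average has sensitivity at most $2R/m$. Its release is therefore $(\varepsilon,\delta)$-DP. Everything afterwards is a randomized function of the transcript and of unchanged batches. ∎

### A.2 Local convergence: ingredients

Each coordinate belongs to at most $2^\Delta$ cliques. Greedy coloring therefore splits $\mathcal S$ into at most $C$ *color classes*, each consisting of pairwise disjoint cliques of the same size.

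We use the standard interpolation inequality on a cube $Q$ of side $h\le1$ in bounded dimension:
$$\sup_Q\|\nabla^jf\|\le C\Big(h^{-j}\sup_Q|f|+h^{\beta-j}\|f\|_\beta\Big),\qquad j=1,2.\tag{5}$$
It follows from Taylor's theorem and equivalence of norms on polynomials.

The tuning constants $L_1,L_2$ are fixed first, followed by $\lambda,G,h_0,\xi,K$ in that order. In Sections A.2 and A.3, $C$ does not depend on these last five.

**Lemma 2 (Marginals).** Suppose Assumption 1 holds and $|A|\le2\Delta$. The conditional density of $X_A$ given the other coordinates, and the marginal density $p_A$, take values in $[c,C]$. Moreover $\|\log p_A\|_\beta\le L_1$ for a constant $L_1$. If $B_i\subset A$, then
$$\log p_A=E_i\log p_A+\sum_{S\ni i}\psi_S.$$

*Proof.* The conditional density is $e^U/\int e^U dx_A$, where $U$ is the sum of the boundedly many potentials that meet $A$. It is bounded above and below and has bounded Hölder norm in $x_A$. The marginal is an average of these densities, so it inherits the bounds.

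If $B_i\subset A$, the factor $\exp\sum_{S\ni i}\psi_S$ comes out of the integral defining $p_A$. The remaining factor does not involve $x_i$. Finally, $E_i\psi_S=0$ for $S\ni i$. ∎

**Lemma 3 (Stability of modes).** There are constants $r_0,\eta_0>0$ with the following property. Let $\ell,\ell'$ satisfy Assumption 1, let $\eta=\max_S\|\psi_S-\psi'_S\|_\infty\le\eta_0$, and let $\alpha/8\le a\le2\alpha$.

(i) For each $\mu\in\mathcal M_a(\ell)$, the function $\ell'$ has exactly one critical point $\mu'$ within distance $r_0$ of $\mu$. It belongs to $\mathcal M_{a/2}(\ell')$, and
$$\|\mu'-\mu\|_\infty\le C\|\nabla\ell'(\mu)\|_\infty\le r_0/8.$$
In particular, distinct points of $\mathcal M_a(\ell)$ are more than $r_0$ apart.

(ii) If $\alpha/4\le b\le a/2$ and $\mathcal M_{b/2}(\ell)=\mathcal M_a(\ell)$, then $\mu\mapsto\mu'$ is a bijection from $\mathcal M_a(\ell)$ onto $\mathcal M_b(\ell')=\mathcal M_{a/2}(\ell')$.

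*Proof.* Use the operator norm induced by $\|\cdot\|_\infty$, and put $H=\nabla^2\ell(\mu)$. Each row of a Hessian involves boundedly many potentials. By (5) with $h=\eta^{1/\beta}$, for $\|x-\mu\|_\infty\le r_0$,
$$\|\nabla\ell'(\mu)\|_\infty\le C\eta^{1-1/\beta},\qquad\|\nabla^2\ell'(x)-H\|\le C\big(r_0^{\min(\beta-2,1)}+\eta^{1-2/\beta}\big).$$
Choose $r_0\le\alpha/16$ and then $\eta_0$ so that the second bound is at most $a/2$ and the first is at most $ar_0/16$.

The map $x\mapsto x-H^{-1}\nabla\ell'(x)$ is then a $\frac12$-contraction of the ball of radius $r_0$ about $\mu$. Its unique fixed point $\mu'$ is within $(2/a)\|\nabla\ell'(\mu)\|_\infty$ of $\mu$. The Hessian at $\mu'$ satisfies the inequality of Definition 1 with constant $a/2$. It is negative definite because the eigenvalues of $H$ are at most $-a$ and the symmetric perturbation has spectral radius at most $a/2$. Taking $\ell'=\ell$ gives the separation.

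For (ii), let $\nu\in\mathcal M_b(\ell')$. Part (i) with the roles reversed gives $\mu\in\mathcal M_{b/2}(\ell)=\mathcal M_a(\ell)$ within $r_0/8$ of $\nu$. By uniqueness, $\nu=\mu'$. Injectivity follows from the separation. ∎

**Lemma 4 (The seminorm).** For functions of at most $\Delta$ variables, $[f]_W$ is unchanged when variables on which $f$ does not depend are added to $B$. Moreover,
$$\sup_W|f|\le[f]_W\le\|f\|_\infty,\qquad[\Pi_Sf]_W\le2^s[f]_W,\qquad[qf]_W\le C\|q\|_{\beta,\lambda}[f]_W.$$

*Proof.* Integrating out a variable of $\varphi$ does not increase its norm, which proves the first assertion. The first pair of inequalities is immediate. Taking $\varphi$ independent of $x_j$ gives $[E_jf]_W\le[f]_W$, and hence the bound for $\Pi_S$.

For the last bound, absorb $q(x_A,\cdot)$ into $\varphi$. The norm $\|\cdot\|_{\beta,\lambda}$ is the usual Hölder norm after dilation to $[0,1/\lambda]^k$. On these cubes the Leibniz rule gives $\|q\varphi\|_{\beta,\lambda}\le C\|q\|_{\beta,\lambda}\|\varphi\|_{\beta,\lambda}$, uniformly in $\lambda\le1$. ∎

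For $i=\min S$, put
$$f_S(x_S)=\int\omega_i\,p_{B_i}\,dx_{B_i\setminus S}.$$
Then $\mathbb E[\omega_i(X)\phi(X_S)]=\int\phi f_S$, conditionally on earlier batches. Since $\|\tilde a_i\|_\beta\le L_1$ and $\tilde\psi_S\in\Psi_S(L)$, we have $\omega_i\le C$ and $\|f_S\|_\beta\le L_2$ for a constant $L_2$.

**Lemma 5 (Two resolutions).** Let $f$ be a function of $x_S$ with $\|f\|_\beta\le2L_2$. If $|\int\phi f|\le2h^\beta$ for all test functions of $S$, then
$$\|f\|_\infty\le Ch^{\beta/2},\qquad[f]_W\le C\lambda^{-\beta}h^\beta.$$

*Proof.* Fix $A\subset S$. Let $P$ be the $L^2$ projection, in the variables $A$, onto piecewise polynomials of coordinate degree at most $\underline\beta$ on $h$-cells. Let $P'$ be the corresponding projection in the variables $S\setminus A$, on $\sqrt h$-cells. These operators commute and are bounded in sup norm. By Taylor's theorem,
$$\|(I-P)f\|_\infty\le Ch^\beta,\qquad\|(I-P')f\|_\infty\le Ch^{\beta/2}.$$
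On each tested box, $PP'f$ is a polynomial with the same moments as $f$. Hence $|PP'f|\le Ch^\beta$ there. Taking $A=\emptyset$ proves the first claim.

Now fix $x\in W$ and $\varphi$ with $\|\varphi\|_{\beta,\lambda}\le1$, so that $\|\varphi\|_\beta\le\lambda^{-\beta}$. Write
$$f=(I-P)f+PP'f+(I-P')Pf.$$
On the slice through $x_A$, the first two terms are bounded by $Ch^\beta$. For the third, orthogonality gives
$$\Big|\int\varphi\,(I-P')Pf\,du\Big|=\Big|\int(I-P')\varphi\cdot P(I-P')f\,du\Big|\le C\lambda^{-\beta}h^{\beta/2}\cdot h^{\beta/2}.\qquad∎$$

**Lemma 6 (Accuracy of a release).** Let $K$ be large enough, and suppose the round at scale $h$ is run. With conditional probability at least $1-Cn^{-3}$, every released number is within $h^\beta$ of the corresponding $\int\phi f_S$.

*Proof.* We first show that clipping is inactive. Let $U_A$ be the union of the $h$-cells that meet $W_A$. A box associated with $(S,A)$ has volume $h^{(|S|+|A|)/2}$, and a record lies in at most one such box. Therefore
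$$\|v(X)\|_2^2\le C\sum_ST_S,\qquad T_S=\sum_{A\subset S}h^{-|S|-|A|}\mathbf 1\{X_A\in U_A\}.$$
We have $T_S\le t:=2^sh^{-2s}$. Since $|U_A|\le N_S(W,h)h^{|A|}$, Lemma 2 gives
$$\mathbb E[T_S\mid X_{[d]\setminus S}]\le CN_S(W,h)h^{-|S|}.$$
The cliques of one color class $\mathcal S'$ are disjoint. We can therefore remove their factors one at a time by conditioning on $X_{[d]\setminus S}$. Using $e^y\le1+2y$ on $[0,1]$, this yields
$$\mathbb E\exp\Big(\sum_{S\in\mathcal S'}T_S/t\Big)\le\exp\{C\Gamma(W,h)/t\}.$$
By Markov's inequality and a union bound over colors,
$$\|v(X)\|_2^2\le C\{\Gamma(W,h)+\Lambda h^{-2s}\}\le R^2$$
except with probability $Ce^{-4\Lambda}$. So no record in the batch is clipped, except with probability $Cn^{-3}$.

Each coordinate of $v(X)$ has absolute value and variance at most $Ch^{-s}$. There are at most $Cdh^{-s}\le Cdn$ coordinates. By Bernstein's inequality and the Gaussian tail bound, with probability at least $1-Cn^{-3}$ all squared errors are at most
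$$C\Big\{\frac\Lambda{mh^s}+\frac{\Lambda^2}{m^2h^{2s}}+\Lambda\sigma^2\Big\}\le CK\Lambda^5V(W,h)\le\frac CKh^{2\beta}.$$
Here we used $m\ge cn/\Lambda$ and the stopping rule. Take $K\ge C$. ∎

### A.3 Local convergence: one round

We first record what the invariant says about modes. Suppose $\mathcal I(h)$ holds with $h\le h_0$. By Lemma 4, $|g_S|\le G^3h^\beta$ within distance $h$ of the projection of each mode. By (5), $\|\nabla\tilde\ell(\mu)\|_\infty\le CG^3h^{\beta-1}$ for every $\mu\in\mathcal M(p)$.

Require $h_0\in\mathcal H$ to satisfy
$$h_0\le\alpha,\qquad Gh_0^{\beta/2}\le\min(\eta_0,\lambda),$$
and to be so small that the last inequality in (6) below holds for $h\le h_0$. This is possible because $\beta>2$. Lemma 3(ii), with $a=\alpha$ and $b=\alpha/2$, gives a bijection from $\mathcal M(p)$ onto $\mathcal M_{\alpha/2}(\tilde\ell)$ with
$$\|\mu'-\mu\|_\infty\le CG^3h^{\beta-1}\le h/4.\tag{6}$$
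Consequently, if $\mathcal I(4h)$ holds, the set $W$ used at scale $h$ satisfies
$$\mathcal M^h\subset W\subset\mathcal M^{3h},\qquad V(W,h)\le7^sV(\mathcal M(p),h).\tag{7}$$

**Proof of Proposition 4.2.** Work on the event of Lemma 6. The function $f_S$ is an admissible choice for $\hat f_S$, and Lemma 5 applies to $\hat f_S-f_S$.

Fix $S$ and put $i=\min S$. Define
$$q=e^{a_i-\tilde a_i},\qquad g=\sum_{S'\ni i}g_{S'}.$$
By Lemma 2, $\omega_ip_{B_i}=qe^g$. Since $q$ does not involve $x_i$, we have $\Pi_Sq=0$. Also $\Pi_Sg=\psi_S-\tilde\psi_S$. It follows that
$$F_S-\psi_S=\Pi_S(\hat f_S-f_S)+\Pi_S\big((q-1)g\big)+\Pi_S\big(q(e^g-1-g)\big).\tag{8}$$

The multiplier in the middle term is small:
$$\|q-1\|_{\beta,\lambda}\le\|q-1\|_\infty+\lambda\|q-1\|_\beta\le C\lambda.$$
By $\mathcal I(4h)$, (7) and Lemma 4,
$$\|g\|_\infty\le CGh^{\beta/2},\qquad[g]_W\le CG^3h^\beta.$$
We also have $|g|\le2^{\Delta+1}L$. Hence the last term of (8) is at most $C\|g\|_\infty^2\le CG^2h^\beta$ in sup norm.

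Applying Lemmas 4 and 5 to (8), we find a constant $C_1\ge1$, independent of $\lambda$ and $G$, such that
$$\|F_S-\psi_S\|_\infty\le C_1\big(1+\lambda G+G^2h^{\beta/2}\big)h^{\beta/2},$$
$$[F_S-\psi_S]_W\le C_1\big(\lambda^{-\beta}+\lambda G^3+G^2\big)h^\beta.$$
Fix $\lambda=1/(6C_1)$ and $G=\lambda^{-\beta}$. Since $Gh^{\beta/2}\le\lambda$, the right sides are at most $\frac12Gh^{\beta/2}$ and $\frac12G^3h^\beta$.

Thus the true potential satisfies (3), and the update is possible. The triangle inequality and $\mathcal M^h\subset W$ give $\mathcal I(h)$. ∎

### A.4 Global convergence

**Proof of Theorem 4.3.** Suppose that the test in step 1 is passed. The initial vector has norm at most $\sqrt d\,\xi^{-\Delta}$, so it is never clipped. By Hoeffding's inequality and the Gaussian tail bound, with probability at least $1-Cn^{-3}$ all initial errors are at most
$$C'\xi^{-\Delta}\Big(\sqrt{\Lambda/m}+\frac{\sqrt d\,\Lambda}{m\varepsilon}\Big)\le C'\xi^{-\Delta}/K,$$
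where $C'$ does not depend on $\xi$ or $K$. Once $\xi$ is fixed, we take $K$ large enough that this is at most $\xi$.

On this event $\log p_{B_i}$ is an admissible choice for $u_i$. The functions $e^{u_i}$ and $p_{B_i}$ are Lipschitz and bounded below, and their cell averages differ by at most $2\xi$. Hence $\|u_i-\log p_{B_i}\|_\infty\le C'\xi$. By Lemma 2, $\|\tilde a_i-a_i\|_\infty$ and $\|g_S\|_\infty$ are at most $C'\xi$ as well. Fix a dyadic $\xi$ so small that $C'\xi\le\min(\lambda,h_0^\beta)$. Then $\mathcal I(h_0)$ holds.

By Proposition 4.2 and induction, with probability at least $1-Cn^{-2}$ every round that is run is completed and preserves the invariant.

Put $h^\dagger=(7^sK^2\Lambda^5)^{1/(2\beta)}h_p$. If $h^\dagger>h_0$, the risk bound is trivial because $d_H\le1$. Otherwise $h_p<1$, so $V(\mathcal M(p),h_p)\le h_p^{2\beta}$. Since $\Gamma\ge d$, the test in step 1 is passed. For $h\ge h^\dagger$, (7) and monotonicity give
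$$K^2\Lambda^5V(W,h)\le7^sK^2\Lambda^5V(\mathcal M(p),h_p)\le h^{2\beta}.$$
So the algorithm ends with $\mathcal I(h)$ for some $h\le4h^\dagger$. Now (6) proves the assertion about the bijection. The exceptional event adds at most $Cn^{-2}\le Ch_p^{2(\beta-1)}$ to the risk. ∎

### A.5 Minimax lower bound

**Proof of Lemma 1.** Let $t(\theta)=\mathbb E_\theta\hat\theta$, a smooth function of $\theta$. For $y\in[-\frac12,\frac12]^N$, the map $\theta\mapsto\theta-t(\theta)+y$ sends $[-1,1]^N$ into itself. By Brouwer's theorem, $t$ takes the value $y$. Thus the image of $t$ has volume at least one. By the area formula there is a $\theta$ at which the Jacobian matrix $J$ of $t$ has $|\det J|\ge2^{-N}$. Fix this $\theta$.

Put $Y^k=b(X^k)-\mathbb E_\theta b$ and $\Sigma=\mathbb E_\theta[Y^k(Y^k)^\top]$. Differentiating under the integral gives
$$J=\sum_k\mathbb E_\theta[\hat\theta(Y^k)^\top].$$
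Let $A=(\Sigma+\kappa I)^{-1/2}$. Since $\operatorname{tr}\Sigma\le N\kappa$, the arithmetic-geometric mean inequality gives $\det A\ge(2\kappa)^{-N/2}$.

Choose an orthogonal matrix $O$ such that $\operatorname{tr}(O^\top JA)$ is the sum of the singular values of $JA$. Set $T_k=\langle\hat\theta,OAY^k\rangle$. Then
$$\sum_k\mathbb ET_k=\operatorname{tr}(O^\top JA)\ge N|\det(JA)|^{1/N}\ge\frac N{2\sqrt{2\kappa}}.\tag{9}$$

Define $T_k'$ like $T_k$, but compute $\hat\theta$ with $X^k$ replaced by an independent copy. Then $\mathbb ET'_k=0$, and $\mathbb E(T_k')^2\le N$ because $A\Sigma A\preceq I$. Both variables are bounded in absolute value by $\bar T=2NB/\sqrt\kappa$.

Condition on all records and on the copy. Apply the privacy inequality to the level sets of the positive and negative parts, and integrate. This gives
$$\mathbb ET_k\le e^\varepsilon\mathbb E(T'_k)_+-e^{-\varepsilon}\mathbb E(T'_k)_-+2\delta\bar T\le2\varepsilon\sqrt N+\frac{4\delta NB}{\sqrt\kappa}.$$
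Comparison with (9) yields $2n\varepsilon\sqrt{\kappa/N}+4n\delta B\ge1/(2\sqrt2)$, which proves the claim. ∎

**Proof of Theorem 4.4.** For $p\in\mathcal N(p_0)$ and $h\ge h_{p_0}$, we have $N_S(\mathcal M(p),h)\le3^sN_S(\mathcal M(p_0),h)$. Hence $h_p\le Ch_{p_0}$, and Theorem 4.3 gives the upper bound.

For the lower bound, put $h=h_{p_0}/4$. By Definition 2,
$$V(\mathcal M(p_0),h)>h^{2\beta}.\tag{10}$$
Suppose that a private estimator has $\mathbb E_pd_H\le c_2h^{\beta-1}$ throughout $\mathcal N(p_0)$. We contradict (10) for a small constant $c_2$. Jensen's inequality then gives the theorem.

*Step 1: alternatives.* Let $\mathcal S'$ be a family of disjoint cliques of a common size $k$. For $S\in\mathcal S'$, let $Z_S$ be a nonempty $h$-separated subset of the projection $\mathcal M(p_0)_S$. Fix a smooth function $\chi$ with compact support in $(-\frac12,\frac12)^k$ such that $\chi(u)=u_1$ on $[-\frac14,\frac14]^k$. For a small constant $c_1$, define
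$$b_{S,z}(x)=c_1h^\beta\chi\big((x_S-z)/h\big),\qquad\ell_\theta=\ell_0+\sum_{S\in\mathcal S'}\sum_{z\in Z_S}\theta_{S,z}b_{S,z},\qquad\|\theta\|_\infty\le1.$$
Below, $C$ does not depend on $c_1$.

Bumps on the same clique have disjoint supports. After centering, each potential therefore changes by at most $Cc_1$ in Hölder norm and $Cc_1h^\beta$ in sup norm. Apply Lemma 3(ii) with $a=2\alpha$ and $b=\alpha/4$. For small $c_1$, it shows that $p_\theta\in\mathcal N(p_0)$ and that the modes $\mu_\theta$ of $p_\theta$ satisfy
$$\|\mu_\theta-\mu\|_\infty\le Cc_1h^{\beta-1}\le\min(h/4,r_0/8).$$

*Step 2: recovering $\theta$ from the modes.* For each $(S,z)$, fix a mode $\mu$ of $p_0$ with $\mu_S=z$, and let $i=\min S$. No other clique of $\mathcal S'$ contains $i$, and $\mu_\theta$ lies in the linear part of the bump. Therefore
$$0=\partial_i\ell_\theta(\mu_\theta)=\partial_i\ell_0(\mu_\theta)+c_1h^{\beta-1}\theta_{S,z}.$$
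Let $\hat\mu$ be a point of $\widehat{\mathcal M}$ nearest to $\mu$, or $\mu$ itself if $\widehat{\mathcal M}$ is empty. Define $\hat\theta_{S,z}$ by truncating $-\partial_i\ell_0(\hat\mu)/(c_1h^{\beta-1})$ to $[-1,1]$.

If $d_H<r_0/4$, the separation of modes forces $\|\hat\mu-\mu_\theta\|_\infty\le d_H$. Since $\partial_i\ell_0$ is $C$-Lipschitz,
$$\|\hat\theta-\theta\|_\infty\le\frac{Cd_H}{c_1h^{\beta-1}}.$$
For $d_H\ge r_0/4$ this holds after enlarging $C$. Taking $c_2$ small in terms of $c_1$, we obtain a private estimator with $\mathbb E_\theta\|\hat\theta-\theta\|_\infty\le1/4$ for all $\theta$.

*Step 3: one bump.* Use one clique of size $s$, one center, and $\theta=\pm1$. The sign of $\hat\theta$ is wrong with probability at most $1/4$, so the two output laws have total variation distance at least $1/2$.

We have $|p_\theta/p_0-1|\le C(|b|+\mathbb E_0|b|)$. By Lemma 2, the squared Hellinger distance between $p_1$ and $p_{-1}$ is at most $Cc_1^2h^{2\beta+s}$. Their total variation distance is at most $Cc_1h^{\beta+s}$.

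The output laws on neighboring datasets are within $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. Replace the records one at a time under a maximal coupling, as in Karwa and Vadhan (2018). This bounds the distance between the output laws by $2n\varepsilon\,\mathrm{TV}(p_1,p_{-1})$. Together with tensorization of the Hellinger distance, we get
$$\frac1{nh^s}\le Cc_1^2h^{2\beta},\qquad\frac{h^{-2s}}{n^2\varepsilon^2}\le Cc_1^2h^{2\beta}.\tag{11}$$

*Step 4: all patterns.* Let $\mathcal S'$ be the color class that contributes most to $\Gamma=\Gamma(\mathcal M(p_0),h)$. For each $S\in\mathcal S'$, sort the occupied cells by the parities of their indices. Take one projected mode from each cell of the largest class. These points are $h$-separated, and the total number of bumps is $N\ge ch^k\Gamma$.

A record meets at most one bump per clique. By this fact and Lemma 2, Lemma 1 applies with
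$$B=Cc_1h^\beta,\qquad\kappa=Cc_1^2h^{2\beta+k}.$$
For small $c_1$ we have $n\delta B\le1/24$. Hence $N\le576\,n^2\varepsilon^2\kappa$, and
$$\frac\Gamma{n^2\varepsilon^2}\le Cc_1^2h^{2\beta}.\tag{12}$$
For small $c_1$, (11) and (12) contradict (10). ∎

### A.6 Proofs of the applications

Both examples have the triangular form
$$\ell(x)=\sum_iw_i(y_i),\qquad y_i=x_i-f_i(x_1,\dots,x_{i-1}).$$
Let $F$ be the Jacobian matrix of $(f_i)$. Then $\nabla\ell=(I-F)^\top(w_i'(y_i))_i$, and at a critical point
$$\nabla^2\ell=(I-F)^\top\operatorname{diag}(w_i''(y_i))(I-F).$$
The critical points with negative definite Hessian are therefore exactly those at which each $y_i$ is a nondegenerate local maximum of $w_i$.

In our examples, these points lie in $[\frac14,\frac34]^d$. At each of them $|w_i''|\ge1/8$, and the absolute row and column sums of $F$ are at most $3/4$. It follows that $\|\nabla^2\ell\,v\|_\infty\ge2^{-7}\|v\|_\infty$. So the densities are interior when $\alpha\le2^{-8}$ and $L\ge L_0(\beta,s)$.

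**Proof of Corollary 5.1.** For at most $M$ modes, $\Gamma\le Cd\min(M,h^{-s})h^{-s}$. Solving the inequality in Definition 2 and applying Theorem 4.3 gives the upper bound.

For the lower bound, it suffices to construct an interior density with at most $M$ modes such that
$$h^{-2s}+\Gamma\ge c\,\frac d{\log n}\min(M,h^{-s})h^{-s}\qquad\text{for }h\ge1/n.\tag{13}$$
Indeed, the alternatives in Theorem 4.4 have the same number of modes, and both exponents of $d$ in (2) are smaller than one.

Put $q=\lfloor s^{-1}\log_2\min(M,n^s)\rfloor$. If $q=0$ or $d<2sq$, take $\ell=-\sum_i(x_i-\frac12)^2$ and a structure containing $\lfloor d/s\rfloor$ disjoint cliques of size $s$. Then (13) holds.

Otherwise put $J=\lfloor d/(2sq)\rfloor$. Use variables $u_{t,r,j}$ and $z_{t,r,j}$ for $t\le s$, $r\le q$ and $j\le J$. Set $z_{t,0,j}=\frac12$ and $f(u)=\frac12-\frac14\sin(2\pi u)$. The function $f$ fixes $\frac14$ and $\frac34$, and its derivative vanishes there. Define
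$$\ell=\sum_{t,r}w_{1/2}\big(u_{t,r,1}-\tfrac14\big)-\sum_{t,r,\,j\ge2}\big(u_{t,r,j}-f(u_{t,r,j-1})\big)^2-\sum_{t,r,j}\big(z_{t,r,j}-\tfrac12z_{t,r-1,j}-\tfrac14u_{t,r,j}-\tfrac18\big)^2.$$
Add $-(x_i-\frac12)^2$ for each unused coordinate.

Expanding the squares gives only pairwise interactions. Let the structure be generated by the singletons, these pairs, and the sets $S_j=\{z_{t,q,j}:t\le s\}$. Then $|B_i|\le\max(5,s+2)\le\Delta$.

A mode is specified by the choices $u_{t,r,1}\in\{\frac14,\frac34\}$, which are copied to every $j$. So there are $2^{qs}\le M$ modes. The coordinate $z_{t,q,j}$ ranges over an arithmetic progression with $2^q$ terms and step $2^{-q-2}$, independently for different $t$. Therefore
$$N_{S_j}\ge c\min(2^{qs},h^{-s})\ge c\min(M,h^{-s})\qquad\text{for }h\ge1/n.$$
Since $J\ge cd/\log n$, (13) follows. ∎

**Proof of Corollary 5.2.** The triangular form gives the modes listed in Section 3.1. Let $k$ be the least integer with $\rho^k\le h$, so that $2^k\asymp h^{-D}$.

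Values of $\mu_i$ that share their first $k$ digits differ by at most $h$. Hence they occupy at most $C2^k$ cells in total. If $i\ge k$, the $2^k$ values whose later digits vanish are at least $\tau\rho^{k-1}\ge h/4$ apart, and so they occupy at least $c2^k$ cells.

The coordinate $\mu_{i+1}$ is one of two affine functions of $\mu_i$, each of slope $\rho$. The same counts therefore hold for the pair $(\mu_i,\mu_{i+1})$.

For $h\ge1/n$ and $d\ge20\log n$, we have $i\ge k$ for at least half the pairs. Thus $\Gamma\asymp dh^{-2-D}$. Substitute this into Definition 2. ∎

**Proof of Corollary 5.3.** Run Algorithm 1 with $W=[0,1]^d$ in every round. The proofs of Proposition 4.2 and Theorem 4.3 apply with $\mathcal M^h$ replaced by the cube. The invariant now gives $\|g_S\|_\infty\le G^3h^\beta$ everywhere. By (5), the score error is at most $Ch^{\beta-1}$. The loss is always bounded by $C$, so the upper bound follows as before.

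For the lower bound, repeat the proof of Theorem 4.4 with $h=\bar h/4$, choosing the centers from all cells. The alternatives remain in $\mathcal P$ by Lemma 3. Replace Step 2 by the identity
$$\partial_i\ell_\theta(x)-\partial_i\ell_0(x)=c_1h^{\beta-1}\theta_{S,z}\qquad\text{when }x_S=z,$$
which recovers $\theta$ from a score estimate. Steps 3 and 4 are unchanged. ∎

**Proof of Proposition 5.4.** Call a model *admissible* if it satisfies Assumption 1 and the condition involving $\zeta$.

Suppose two admissible models $p,p'$ have different structures. After exchanging them if necessary, some maximal clique $S$ of the first is absent from the second, and $|S|\ge2$. Take $i\in S$ and $A=B_i\cup B_i'$. By Lemma 2,
$$\Pi_S\log p_A=\psi_S,\qquad\Pi_S\log p'_A=0.$$
Hence $\|p_A-p'_A\|_\infty\ge c\zeta$. These marginals are uniformly Lipschitz. So there are constants $\xi',\gamma>0$, depending on $\zeta$, such that the *discrepancy*
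$$\max_{|A|\le2\Delta}\ \max_{\xi'\text{-cells }Q}\big|P(X_A\in Q)-P'(X_A\in Q)\big|$$
is at least $7\gamma$.

If $n\varepsilon<C_\zeta\Lambda$, return the empty set. The risk bound is then trivial, because $h_p^{2\beta}\ge(n\varepsilon)^{-2}$.

Otherwise, use the first $n'=\lfloor n/2\rfloor$ records. Let $T$ be the infimum of the discrepancy between their empirical law and an admissible model. Its sensitivity is at most $1/n'\le\gamma/2$. Draw a Laplace variable $Z$ with scale $1/(n'\varepsilon)$. If $T<3\gamma$ and $T+Z\le2\gamma$, release the common structure of the admissible models whose discrepancy is below $3\gamma$. In all other cases return the empty set.

Consider two neighboring datasets. If $T<3\gamma$ for both, they give the same structure, and the Laplace comparison is $\varepsilon$-DP. If not, then $T\ge5\gamma/2$ for both, and a structure is released with probability at most $e^{-n'\varepsilon\gamma/2}\le\delta$. This stage is therefore $(\varepsilon,\delta)$-DP.

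Apply Hoeffding's inequality to the at most $C_\zeta d^{2\Delta}$ cells, and the Laplace tail bound to $Z$. With probability at least $1-Cn^{-2}$, the true model has discrepancy at most $\gamma$ and $Z\le\gamma$. The true structure is then released.

Run Algorithm 1 with the released structure on the remaining records. The two stages use disjoint data, so privacy is preserved. Halving the sample increases $h_p$ by at most a factor of four, and Theorem 4.3 completes the proof. ∎
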